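# Kantorovich's uniqueness theorem and a sharp inverse function theorem for mappings and optimization problems on Lie groups

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Li proved the convergence half of Kantorovich's theorem for a mapping $f$ from a Lie group to its Lie algebra. They left open whether Newton's method started in their convergence ball around a zero returns to that zero. We prove the uniqueness half on every finite-dimensional Lie group, with any inner product on the Lie algebra, and answer their question affirmatively. Let $L$ be the Lipschitz constant and $r_1\le 1/L\le r_2$ the Kantorovich radii. Within the ball where the Lipschitz condition holds, the zero is unique up to distance $1/L$ from $x_0$, and in the exponential ball $x_0\exp B(0,r_2)$. We also obtain the inverse function theorem on exponential balls with the Euclidean constants. These radii are optimal and independent of the group, because the Lipschitz condition forces the norm $\kappa$ of the Lie bracket to be at most $2L$. If $L\ge6\kappa$, uniqueness holds in the whole metric ball of radius $r_2$. This last statement fails under the center Lipschitz condition, in contrast to the vector space case.

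**Keywords:** Newton's method, Lie group, uniqueness ball, inverse function theorem, Lipschitz condition

## 1 Introduction

Many nonlinear equations of numerical analysis have their unknown in a Lie group $G$. For instance, Brockett [3] wrote the symmetric eigenvalue problem as an optimization problem on the orthogonal group, and Mahony [11] treated such problems by a Newton method built from one-parameter subgroups. Implicit integrators on $G$ led Owren and Welfert [12] to equations

$$f(x)=0, \tag{1.1}$$

where $f$ maps $G$ to its Lie algebra $\mathcal G$, and to the iteration

$$x_{n+1}=x_n\cdot\exp\big(-df_{x_n}^{-1}f(x_n)\big). \tag{1.2}$$

In both applications one needs to know which solution has been computed.

In a Banach space, Kantorovich's theorem [8] settles this. Let $\beta$ be the length of the first Newton step and $L$ the Lipschitz constant of the normalized derivative. If $L\beta\le\frac12$, put

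$$r_1=\frac{1-\sqrt{1-2L\beta}}{L},\qquad r_2=\frac{1+\sqrt{1-2L\beta}}{L}. \tag{1.3}$$

The iteration converges to a zero within distance $r_1$ of $x_0$. There is no other zero in that closed ball, or at distance less than $r_2$. X. Wang [17] extended the theorem to general majorants, covering Smale's theory [13], and gave the corresponding sharp inverse function theorem. Riemannian versions, based on geodesics and parallel transport, are found in [4, 5].

For (1.2), Wang and Li [16] established convergence on an arbitrary Lie group. Their uniqueness results in [15] concern Abelian groups. They show in [16] that the iteration started within $1/(4L)$ of a zero $x^*$ converges to some zero $y^*$, and they leave open whether $y^*=x^*$. They prove equality for compact groups with a bi-invariant metric, and otherwise on a smaller neighborhood that depends on the group. Later papers [1, 7, 9] treat other majorants and refine the convergence estimates. To our knowledge, Kantorovich's uniqueness statement has not been obtained on general groups.

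The difficulty is that the classical proof joins two zeros by a segment inside the ball. Two points of a Lie group need not lie on a coset of a one-parameter subgroup. When they do, the coset may leave the ball.

Our starting point is that Kantorovich's hypothesis already controls this geometry. It implies

$$\|[u,v]\|\le2L\|u\|\|v\|\qquad\text{for all }u,v\in\mathcal G,$$

with a sharp constant. If $\kappa$ denotes the norm of the bracket, we show in Section 2 that, up to radius $2/\kappa\ge1/L$, exponential balls are convex and metric balls are star-shaped with respect to one-parameter subgroups. In Section 3 we deduce the following, in each case within the ball where the Lipschitz condition is assumed.

- The map $u\mapsto f(x_0\exp u)$ is injective for $\|u\|\le1/L$, with the Euclidean distortion and covering constants (Theorem 3.1).
- If $L\beta\le\frac12$, the zero is unique in the closed metric ball of radius $1/L$ and in the exponential ball of radius $r_2$ (Theorem 3.2). In particular, $y^*=x^*$ on every group.
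- If in addition $L\ge6\kappa$, the zero is unique in the metric ball of radius $r_2$ (Theorem 3.2).
- If $L\beta<\frac12$, the statement on exponential balls holds on Banach–Lie groups with arbitrary norms (Theorem 3.3).

All but the third need only a center condition with a convex majorant, so they also cover Smale's majorant. The third needs the full Lipschitz condition (Example 3.2). We have not been able to decide whether its assumption $L\ge6\kappa$ can be dropped. Section 4 gives an application to optimization.

## 2 Notions and preliminaries

Except in Theorem 3.3, $G$ is a finite-dimensional Lie group with identity $e$, and $\mathcal G$ carries an inner product. We write $B(0,r)$ for the open ball in $\mathcal G$ and set

$$\kappa:=\sup\{\|[u,v]\|:\|u\|\le1,\ \|v\|\le1\}.$$

The *velocity* of a curve $x(t)$ in $G$ is its derivative translated to $e$ from the left, written $x^{-1}x'$. For a $C^1$-map $f:G\to\mathcal G$, let

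$$df_xu=\frac{d}{dt}\Big|_{t=0}f(x\exp tu).$$

Then $(f\circ x)'=df_x(x^{-1}x')$. Functions of operators are defined by power series. The velocity of $\exp p(t)$ is

$$E(\operatorname{ad}p)\,p',\qquad E(z):=\frac{1-\mathrm e^{-z}}{z}=\int_0^1\mathrm e^{-az}\,da, \tag{2.1}$$

and $E(D)$ is invertible when $\|D\|<2\pi$.

Following [16], define

$$\varrho(x,y)=\inf\Big\{\sum_{i=1}^k\|u_i\|:\ y=x\exp u_1\cdots\exp u_k\Big\}.$$

The *metric ball* and the *exponential ball* are

$$C_r(x)=\{y:\varrho(x,y)<r\},\qquad N_r(x)=\{x\exp u:\|u\|<r\}\subseteq C_r(x).$$

A bar indicates that $<$ is replaced by $\le$.

**Lemma 2.1.** *The distance $\varrho$ is the left-invariant Riemannian distance.*

*Proof.* A product of exponentials defines a curve of length $\sum\|u_i\|$. Conversely, along a smooth curve $\gamma$ of unit speed, $\gamma(t+\delta)=\gamma(t)\exp v$ with $\|v\|=\delta+O(\delta^2)$. Summing over fine partitions bounds $\varrho$ by the length of $\gamma$. □

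The metric is complete, so points at finite distance are joined by a minimizing geodesic. The velocity $u$ of a geodesic satisfies the Euler–Arnold equation [2]

$$u'=(\operatorname{ad}u)^*u. \tag{2.2}$$

A *majorant* is a continuous, convex, strictly increasing function $\omega$ on $[0,R]$, with $\omega(0)=0$ and $\omega(r_0)=1$ for some $r_0\le R$. We put

$$L=\omega'(0+),\qquad \Omega(t)=\int_0^t\omega(s)\,ds.$$

Convexity gives $Lr_0\le1$. Kantorovich's majorant is $\omega(t)=Lt$, with $r_0=1/L$ and $R=2/L$. Smale's is $\omega(t)=(1-\gamma t)^{-2}-1$.

**Definition 2.1.** Suppose that $df_{x_0}^{-1}$ exists. We say that $f$ satisfies the *center $\omega$-condition* on $C_r(x_0)$, where $0<r\le R$, if

$$\|df_{x_0}^{-1}df_x-I\|\le\omega(\varrho(x_0,x))\qquad\text{for each }x\in C_r(x_0).$$

It satisfies the *$L$-Lipschitz condition* of [16] on $C_r(x_0)$ if

$$\|df_{x_0}^{-1}(df_{x\exp u}-df_x)\|\le L\|u\|\qquad\text{whenever }\varrho(x_0,x)+\|u\|<r.$$

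Summing along products of exponentials shows that the second condition implies the first with $\omega(t)=Lt$.

We use two published results.

- **Hartman's theorem** (a special case of [6, Chapter XII, Theorem 5.1]). Let $\Gamma(p,w)\in\mathcal G$ be continuous for $\|p\|\le r$ and $w\in\mathcal G$. Suppose that, for some $K>0$,
$$\|\Gamma\|\le K(1+\|w\|^2),\qquad\|\Gamma\|\le K\big(\langle p,\Gamma\rangle+\|w\|^2\big).$$
Then any two points of $\overline B(0,r)$ are the end values of a solution $p:[0,1]\to\overline B(0,r)$ of $p''=\Gamma(p,p')$.
- **Von Neumann's inequality** [14]. If $D$ is an operator on a Hilbert space with $\|D\|\le a$, and $q$ is holomorphic near the disc $|z|\le a$, then $\|q(D)\|\le\max_{|z|\le a}|q(z)|$.

The next lemma is a quantitative form of Whitehead's theorem on convex neighborhoods [18].

**Lemma 2.2.** *Let $\kappa r\le2$, and let $p_0\ne p_1$ lie in $\overline B(0,r)$. There are $v\ne0$ and a curve $p:[0,1]\to\mathcal G$ from $p_0$ to $p_1$ such that*

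$$\exp p(t)=\exp p_0\cdot\exp tv\quad(0\le t\le1),\qquad\|p(t)\|<r\quad(0<t<1).$$

*Proof.* Let $p(t)$ be a $C^2$ curve in $\overline B(0,r)$. Put $w=p'$, $D=\operatorname{ad}p$ and $X=D/2$, so that $\|X\|\le1$. By (2.1), the curve $\exp(bp(t))$ has velocity $\theta_b=\int_0^b\mathrm e^{-aD}w\,da$. Since $\mathrm e^{-bD}=\operatorname{Ad}(\exp bp)^{-1}$, we have $(\mathrm e^{-bD})'=-(\operatorname{ad}\theta_b)\mathrm e^{-bD}$. Hence

$$\theta_1'=E(D)p''-\iint_{0<a<b<1}[\mathrm e^{-aD}w,\mathrm e^{-bD}w]\,da\,db.$$

Put $\delta=b-a$ and $m=(a+b)/2$. As $\mathrm e^{-mD}$ is an automorphism of $\mathcal G$, the integrand equals

$$\mathrm e^{-mD}[\mathrm e^{\delta X}w,\mathrm e^{-\delta X}w]=2\mathrm e^{-mD}[\sinh(\delta X)w,\cosh(\delta X)w].$$

Integrate over $\delta/2<m<1-\delta/2$ and use $E(D)=\mathrm e^{-X}\sinh X/X$. We find that $\theta_1$ is constant if and only if

$$p''=\Gamma(p,w):=2\int_0^1\frac{\sinh((1-\delta)X)}{\sinh X}\,[\sinh(\delta X)w,\cosh(\delta X)w]\,d\delta. \tag{2.3}$$

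For $0\le a\le1$, the function

$$\frac{\sin az}{\sin z}=a\prod_{j\ge1}\Big(1+\frac{(1-a^2)z^2}{j^2\pi^2-z^2}\Big)$$

has nonnegative Taylor coefficients. Therefore $\|\sinh(aX)/\sinh X\|\le\sin a/\sin1$, and

$$\|\Gamma\|\le\frac{\kappa\|w\|^2}{\sin1}\int_0^1\sin(1-\delta)\sinh2\delta\,d\delta=\frac{\sinh2-2\sin1}{5\sin1}\,\kappa\|w\|^2\le0.47\,\kappa\|w\|^2.$$

Since $\kappa\|p\|\le2$, it follows that

$$\langle p,\Gamma\rangle+\|w\|^2\ge0.06\,\|w\|^2. \tag{2.4}$$

Hartman's theorem now gives a solution of (2.3) from $p_0$ to $p_1$. The velocity $v=E(D)p'$ of $\exp p(t)$ is constant. It is nonzero, because $p_0\ne p_1$ and $E(D)$ is invertible. Thus $p'$ never vanishes, and (2.4) shows that $\|p(t)\|^2$ is strictly convex. □

For metric balls we need the starlikeness of $\mathrm e^z-1$ on a disc. This is known in geometric function theory; we verify the range that we use.

**Lemma 2.3.** *For $0\le s<1$, the function $q_s(z)=(1-\mathrm e^{-sz})/(1-\mathrm e^{-z})$ satisfies $|q_s(z)|<1$ on $|z|\le2.75$.*

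*Proof.* We have $q_s(0)=s$. For $z=a+ib\ne0$, the radial derivative of $|1-\mathrm e^{-z}|^2$ is a positive multiple of

$$Q=a(\cos b-\mathrm e^{-a})+b\sin b.$$

It suffices to show that $Q>0$, and we may assume $b\ge0$. If $a\le0$, both terms are nonnegative and one is positive.

Let $a>0$ and $b\le\pi/2$, so that $\cos b+b\sin b\ge1$. For $a\le1$ we have $Q>\cos b-1+b\sin b\ge0$. For $a>1$ we have $Q\ge1-a\mathrm e^{-a}>0$.

Finally, let $a>0$ and $b>\pi/2$. Write $a=\sigma\sin\tau$ and $b=\sigma\cos\tau$, with $\sigma=|z|$ and $0<\tau<\pi/2$. Then $Q\ge\sigma\sin(b+\tau)-1/\mathrm e$, and

$$\frac\pi2<b+\tau\le\sqrt{\sigma^2-1}+\arcsin\frac1\sigma.$$

If $\sigma\le2$, then $b+\tau<2.26$ and $\sigma\sin(b+\tau)>1$. If $2\le\sigma\le2.75$, then $b+\tau<2.94$ and $\sigma\sin(b+\tau)>0.4>1/\mathrm e$. □

**Lemma 2.4.** *Suppose that $0<T:=\varrho(e,y)<\infty$ and $\kappa T\le2$. Then $y=\exp p$ for some $p$ such that*

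$$\varrho(e,\exp sp)<T\qquad\text{for each }0\le s<1.$$

*Proof.* If $\kappa=0$, geodesics from $e$ are one-parameter subgroups and the assertion is clear. Otherwise rescale the norm so that $\kappa=2$ and $T\le1$.

Let $\gamma$ be a minimizing geodesic from $e$ to $y$ with unit velocity $u$. By (2.1), $\gamma(t)=\exp p(t)$ as long as $p$ solves Magnus's equation [10]

$$p'=E(\operatorname{ad}p)^{-1}u=u+Ku,\qquad p(0)=0.$$

Here $K=X+X\coth X-I$ and $X=\frac12\operatorname{ad}p$. Put $r=\|p\|$. The function $1-z\cot z$ has nonnegative Taylor coefficients, so for $r\le1.4$,

$$\|K\|\le r+1-r\cot r\le r+0.4r^2.$$

Since $Kp=0$, splitting $u$ into components parallel and orthogonal to $p$ gives, almost everywhere,

$$r'\le\sqrt{1+\|K\|^2}\le1+\tfrac34r^2.$$

The last inequality reduces to $0.4025r^2-0.8r+0.5\ge0$, which holds for all $r$. Consequently

$$r(t)\le\tfrac2{\sqrt3}\tan\tfrac{\sqrt3}{2}<1.36.$$

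Thus $p(t)$ exists on $[0,T]$, and $\|\operatorname{ad}p(t)\|<2.75$.

The curve $t\mapsto\exp(sp(t))$ has velocity $q_s(\operatorname{ad}p)u$. By Lemma 2.3 and von Neumann's inequality on the complexification of $\mathcal G$, its length is less than $T$. Take $p=p(T)$. □

The last lemma will be used beyond the radius $1/L$.

**Lemma 2.5.** *Let $u(t)$, $0\le t\le T$, be the unit velocity of a geodesic, where $T>0$ and $\kappa T\le\frac13$. Let $c$ solve*

$$c'=-u-[u,c],\qquad c(T)=0. \tag{2.5}$$

*Then there is $m\ge1$ such that $\|c(0)\|=mT$ and $\|c(t)\|\le m(T-t)$ on $[0,T]$.*

*Proof.* By (2.2), $\langle c,u\rangle'=-1$. Use the variable $s=T-t$, and denote its derivative by a dot. Then $c=su+n$ with $n\perp u$. With $k=(\operatorname{ad}u)^*u$, we have

$$\dot u=-k,\qquad\dot n=[u,n]+sk,\qquad n(0)=0,\qquad\|\dot k\|\le2\kappa\|k\|.$$

Let $\Phi(s,\sigma)$ be the propagator of $\operatorname{ad}u$. Then $n(s)=\int_0^s\sigma\,\Phi(s,\sigma)k(\sigma)\,d\sigma$. For $\sigma\le s$, Gronwall's inequality gives

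$$\|\Phi(s,\sigma)-I\|\le\mathrm e^{\kappa(s-\sigma)}-1,\qquad\|k(\sigma)-k(s)\|\le(\mathrm e^{2\kappa(s-\sigma)}-1)\|k(s)\|.$$

Hence $\|\Phi(s,\sigma)k(\sigma)-k(s)\|\le(\mathrm e^{3\kappa(s-\sigma)}-1)\|k(s)\|$. Write $n=\frac12s^2\ell$. Since $3\kappa s\le1$,

$$\|\ell-k\|\le2\|k\|\int_0^1\tau(\mathrm e^{1-\tau}-1)\,d\tau=(2\mathrm e-5)\|k\|\le\tfrac12\|k\|.$$

It follows that $\|k\|\ge\frac23\|\ell\|$ and $2\langle\ell,k\rangle\ge\|\ell\|^2+\frac34\|k\|^2\ge\frac43\|\ell\|^2$. Therefore

$$\langle n,\dot n\rangle\ge\Big(\frac4{3s}-\kappa\Big)\|n\|^2\ge\frac{\|n\|^2}s.$$

So $\|n\|/s$ is nondecreasing, and so is $\|c\|/s=(1+\|n\|^2/s^2)^{1/2}$. Let $m$ be its value at $s=T$. □

## 3 Uniqueness criteria

Throughout this section, $f:G\to\mathcal G$ is a $C^1$-map, $df_{x_0}^{-1}$ exists, and $\beta=\|df_{x_0}^{-1}f(x_0)\|$. The majorizing function is

$$h(t)=\beta-t+\Omega(t).$$

If $h(r_0)\le0$, let $r_1$ be its smallest zero and let $r_2=\max\{t\le R:h(t)\le0\}$. Then $r_1\le r_0\le r_2$, and $h<0$ on $(r_1,r_2)$. For $\omega(t)=Lt$, the condition $h(r_0)\le0$ reads $L\beta\le\frac12$, and the radii are those of (1.3).

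In the proofs we replace $f$ by $x\mapsto df_{x_0}^{-1}f(x_0x)$, so that $x_0=e$ and $df_e=I$. We put $F=f\circ\exp$. Under the center $\omega$-condition on $C_r(e)$, integration along $\exp tp$ gives

$$\|F(p)-F(0)-p\|\le\Omega(\|p\|)\qquad\text{for }\|p\|\le r. \tag{3.1}$$

**Proposition 3.1.** *If $f$ satisfies the center $\omega$-condition on some ball $C_r(x_0)$, then $\kappa\le2L$. In particular, $\kappa r_0\le2$.*

*Proof.* It suffices to bound $[u,v]$ for orthonormal $u,v$. Let $p(t)=\varepsilon(u\cos t+v\sin t)$ for $0\le t\le2\pi$. By (2.1), the closed curve $x=\exp p$ has velocity

$$\theta=p'-\tfrac12\varepsilon^2[u,v]+O(\varepsilon^3).$$

Since $\int_0^{2\pi}df_x\theta\,dt=0$, we obtain

$$\pi\varepsilon^2\|[u,v]\|+O(\varepsilon^3)=\Big\|\int_0^{2\pi}(I-df_x)\theta\,dt\Big\|\le\omega(\varepsilon)\big(2\pi\varepsilon+O(\varepsilon^2)\big).$$

Divide by $\pi\varepsilon^2$ and let $\varepsilon\to0$. □

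**Theorem 3.1.** *Suppose that $f$ satisfies the center $\omega$-condition on $C_r(x_0)$, where $0<r\le r_0$. Then the following assertions hold.*

(i) *The map $u\mapsto f(x_0\exp u)$ is injective on $\overline B(0,r)$.*

(ii) *For all $x,y\in\overline N_r(x_0)$,*
$$\|df_{x_0}^{-1}(f(x)-f(y))\|\ge(1-\omega(r))\,\varrho(x,y).$$

(iii) *The set $f(\overline N_r(x_0))$ contains $f(x_0)+df_{x_0}\overline B(0,r-\Omega(r))$.*

*Proof.* By Proposition 3.1, $\kappa r\le2$. Given $p_0\ne p_1$ in $\overline B(0,r)$, take $p(t)$ and $v$ from Lemma 2.2. Then

$$F(p_1)-F(p_0)=v+\int_0^1(df_{\exp p(t)}-I)v\,dt.$$

For $0<t<1$ we have $\varrho(e,\exp p(t))\le\|p(t)\|<r$. Thus

$$\|F(p_1)-F(p_0)\|>(1-\omega(r))\|v\|\ge0.$$

This proves (i). It also proves (ii), because $\varrho(\exp p_0,\exp p_1)\le\|v\|$.

If $\|w\|\le r-\Omega(r)$, then by (3.1) the map $p\mapsto p-F(p)+F(0)+w$ sends $\overline B(0,r)$ into itself. Brouwer's theorem gives (iii). □

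The next estimate uses derivatives of $df$ transverse to a geodesic, which the center condition does not control.

**Lemma 3.1.** *Suppose that $f$ satisfies the $L$-Lipschitz condition on $C_r(x_0)$. Let $T=\varrho(x_0,y)<r$, with $\kappa T\le\frac13$. Then*

$$\|df_{x_0}^{-1}(f(y)-f(x_0))\|\ge T-\tfrac L2T^2.$$

*Proof.* We may assume $0<T<2/L$. Let $\gamma$ be a minimizing geodesic from $e$ to $y$ with unit velocity $u$, and let $c$ solve (2.5).

Suppose first that $f$ is smooth. Put

$$S_x(a,b)=\frac{d}{d\tau}\Big|_{\tau=0}df_{x\exp\tau a}\,b.$$

Along $\gamma$ we have $\|S(a,b)\|\le L\|a\|\|b\|$. The commutation rule for left-invariant vector fields gives $S(a,b)-S(b,a)=df[a,b]$. Hence

$$(df_\gamma c)'=S(u,c)-df_\gamma u-df_\gamma[u,c]=S(c,u)-(f\circ\gamma)'.$$

Integration yields

$$\|f(y)-f(e)-df_ec(0)\|\le L\int_0^T\|c(t)\|\,dt. \tag{3.2}$$

In general, let $f_j(x)=\int f(zx)\chi_j(z)\,dz$, where the $\chi_j$ are smooth probability densities for Haar measure with supports shrinking to $e$. Then $(df_j)_x=\int df_{zx}\,\chi_j(z)\,dz$. For large $j$, the smooth map $f_j$ therefore satisfies the same bound on $S$ near $\gamma$. Applying (3.2) to $f_j$ and passing to the limit proves it for $f$.

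Lemma 2.5 and (3.2) give $\|f(y)-f(e)\|\ge m(T-\frac L2T^2)$ with $m\ge1$. □

We can now state the main theorem.

**Theorem 3.2.** *Suppose that $h(r_0)\le0$ and that $f$ satisfies the center $\omega$-condition on $C_r(x_0)$, where $r\ge r_1$. Then $f$ has exactly one zero $x^*$ in $\overline N_{r_1}(x_0)$. It has no other zero in*

(a) *the exponential ball $N_{\min\{r,r_2\}}(x_0)$;*

(b) *the closed metric ball $\overline C_{\min\{r,r_0\}}(x_0)$.*

*If, moreover, $\omega(t)=Lt$, the $L$-Lipschitz condition holds on $C_r(x_0)$, and $\kappa r_2\le\frac13$, then $f$ has no other zero in*

(c) *the metric ball $C_{\min\{r,r_2\}}(x_0)$.*

*The inequality $\kappa r_2\le\frac13$ holds whenever $L\ge6\kappa$.*

*Proof.* If $\beta=0$, the first assertion is trivial. Otherwise it follows from Theorem 3.1 with radius $r_1$, since $r_1-\Omega(r_1)=\beta$.

(a) Let $F(p)=0$ with $\|p\|<\min\{r,r_2\}$. By (3.1), $h(\|p\|)\ge0$. Hence $\|p\|\le r_1$ and $\exp p=x^*$.

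(b) Let $y$ be a zero with $T=\varrho(e,y)\le\min\{r,r_0\}$. We may assume $y\ne e$. By Proposition 3.1, $\kappa T\le2$, so we can write $y=\exp p$ as in Lemma 2.4. Put $\hat p=p/\|p\|$ and $d(t)=\varrho(e,\exp t\hat p)$. For $0\le t<\|p\|$, we have $d(t)\le t$ and $d(t)<T$. In particular, $\omega(d(t))<1$. If $\|p\|>r_1$, then

$$\beta\ge\langle f(y)-f(e),\hat p\rangle\ge\int_0^{\|p\|}\big(1-\omega(d(t))\big)\,dt>\int_0^{r_1}\big(1-\omega(t)\big)\,dt=\beta.$$

This is impossible. So $\|p\|\le r_1$ and $y=x^*$.

(c) Let $y$ be a zero with $T=\varrho(e,y)<\min\{r,r_2\}$. Lemma 3.1 gives $h(T)\ge0$. Hence $T\le r_1$, and (b) applies. The last assertion follows from $r_2\le2/L$. □

The following two corollaries complete the results of [16] without adding any hypothesis.

**Corollary 3.1.** *Suppose that $L\beta\le\frac12$ and that $f$ satisfies the $L$-Lipschitz condition on $C_{r_1}(x_0)$. Then $f$ has exactly one zero in $\overline C_{r_1}(x_0)$, and (1.2) converges to it. This zero has the form $x_0\exp u$ with $\|u\|\le r_1$.*

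*Proof.* The case $\beta=0$ is trivial. Otherwise, [16, Theorem 3.1] states that under these hypotheses (1.2) is well defined and converges to a zero in $\overline C_{r_1}(x_0)$. Apply Theorem 3.2(b) with $r=r_1$. □

**Corollary 3.2.** *Suppose that $f(x^*)=0$ and that $f$ satisfies the $L$-Lipschitz condition on $C_{1/L}(x^*)$. Then (1.2) converges quadratically to $x^*$ from every initial point in $C_{1/(4L)}(x^*)$.*

*Proof.* By [16, Corollary 3.1], the iteration converges quadratically to a zero $y^*$ with $\varrho(x^*,y^*)<1/L$. Theorem 3.2(b), centered at $x^*$, gives $y^*=x^*$. □

When $h(r_0)<0$, part (a) of Theorem 3.2 has the same generality as the classical theorem in Banach spaces.

**Theorem 3.3.** *Let $G$ be a Banach–Lie group, with any norm defining the topology of $\mathcal G$. Suppose that $h(r_0)<0$, that $r_1<r\le r_2$, and that*

$$\|df_{x_0}^{-1}df_{x_0\exp u}-I\|\le\omega(\|u\|)\qquad\text{for each }u\in B(0,r).$$

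*Then $f(x_0\exp u)=0$ has exactly one solution $u\in B(0,r)$, and $\|u\|\le r_1$.*

*Proof.* For unit vectors $u,v$, repeat the proof of Proposition 3.1 with the parallelogram whose vertices are $\varepsilon(\pm u\pm v)$. This gives

$$4\varepsilon^2\|[u,v]\|\le8\varepsilon\,\omega(2\varepsilon)+O(\varepsilon^3).$$

Hence $\kappa\le4L$ and $\kappa r_0\le4<2\pi$.

Estimate (3.1) holds on $B(0,r)$, so every zero of $F$ there has norm at most $r_1$. Fix $r'$ with $r_1<r'<\min\{r,r_0\}$. On $B(0,r')$, the derivative $F'(p)=df_{\exp p}E(\operatorname{ad}p)$ has a uniformly bounded inverse, and $\|F'(p)-I\|\le C\|p\|$ for some $C$. Put

$$F_s(p)=F(0)+\frac{F(sp)-F(0)}s\quad(0<s\le1),\qquad F_0(p)=F(0)+p.$$

Then $F_s'(p)=F'(sp)$, and $\|\partial_sF_s(p)\|\le2C\|p\|^2$ for $s>0$. Since $\Omega(st)\le s\Omega(t)$, each $F_s$ satisfies (3.1). Its zeros in $B(0,r')$ therefore lie in $\overline B(0,r_1)$.

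By the implicit function theorem, each zero continues locally in $s$, uniquely and with a uniform Lipschitz constant. By completeness it continues over all of $[0,1]$. The zeros of $F_1=F$ are thus in bijection with those of $F_0$. The latter has the single zero $-F(0)$, of norm $\beta\le r_1$. □

**Example 3.1.** The constants are optimal. On $G=\mathbb R$, the function $f(t)=\beta-t+\frac L2t^2$ with $L\beta\le\frac12$ has zeros $r_1$ and $r_2$. It is not injective on any interval $[-r,r]$ with $r>1/L$, and it shows that the constants in Theorem 3.1(ii) and (iii) cannot be increased. As $L\beta\uparrow\frac12$, we have $r_2\downarrow1/L$. So no radius larger than $1/L$ works in Theorem 3.2(b) for all admissible $\beta$.

For Proposition 3.1, let $G$ be the unit quaternions and $f(x)=\operatorname{Im}x$. Then $df_xu=\operatorname{Im}(xu)$, so $df_e=I$ and the $1$-Lipschitz condition holds. Here $\kappa=2$.

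In a vector space, the center condition suffices for uniqueness in the ball of radius $r_2$. The next example shows that this fails on Lie groups, however small $\kappa>0$ is.

**Example 3.2.** For small $\varepsilon>0$, let $G=\mathbb R^2$ with

$$(x,y)(x',y')=(x+\mathrm e^{-\varepsilon y}x',\,y+y').$$

Declare the left-invariant fields $\mathrm e^{-\varepsilon y}\partial_x$ and $\partial_y$ orthonormal. Then $\kappa=\varepsilon$, and $G$ is a hyperbolic plane. The distance $\varrho$ from $e$ to $(x,y)$ satisfies

$$\cosh\varepsilon\varrho=\cosh\varepsilon y+\tfrac12\varepsilon^2x^2\mathrm e^{\varepsilon y}. \tag{3.3}$$

Define

$$f(x,y)=\Big(x-\frac{x^2}2+\varepsilon P(x)y+\varepsilon^2Q(x),\ y\Big),$$

$$P(x)=\frac{5x-4x^2}6,\qquad Q(x)=\int_0^x\frac{t(27-42t+20t^2)}{72}\,dt.$$

Then $f(e)=0$, $df_e=I$, and

$$\|df-I\|^2=\big(\mathrm e^{-\varepsilon y}(1-x+\varepsilon P'y+\varepsilon^2Q')-1\big)^2+\varepsilon^2P^2.$$

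For small $\varepsilon$, the square $|x|,|y|\le3$ contains $C_2(e)$. On this square, $\varrho^2$ and $\|df-I\|^2$ are analytic in $(\varepsilon,x,y)$ and vanish to second order at $x=y=0$. Up to errors $O(\varepsilon^2y^2+\varepsilon^3x^2)$,

$$\varrho^2=x^2+y^2+\varepsilon x^2y-\tfrac1{12}\varepsilon^2x^4,$$

$$\|df-I\|^2=x^2-2\varepsilon xy(P'-1+x)+\varepsilon^2(P^2-2xQ').$$

Subtracting gives

$$\varrho^2-\|df-I\|^2=\Big(y+\frac{\varepsilon x(x-1)}6\Big)^2+\frac{\varepsilon^2x^2}{36}+O(\varepsilon^2y^2+\varepsilon^3x^2).$$

The first two terms together dominate a fixed positive multiple of $y^2+\varepsilon^2x^2$. Hence, for small $\varepsilon$, the center condition holds on $C_2(e)$ with $\omega(t)=t$. Here $\beta=0$ and $r_2=2$.

Since $Q(2)=\frac{11}{36}$, the map $f$ has a second zero $(x,0)$ with $x=2+\frac{11}{36}\varepsilon^2+O(\varepsilon^4)$. By (3.3), its distance from $e$ is

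$$x-\frac{\varepsilon^2x^3}{24}+O(\varepsilon^4)=2-\frac{\varepsilon^2}{36}+O(\varepsilon^4)<r_2.$$

**Remark 3.1.** For matrix groups with the Frobenius norm, $\kappa\le2$. Thus the bracket assumption in Theorem 3.2(c) holds as soon as $L\ge12$, in every dimension. For a bi-invariant metric, $C_r=N_r$, so (a) already gives (c).

Under the $L$-Lipschitz condition, the case left open is $\kappa/2\le L<6\kappa$ with a second zero at distance strictly between $1/L$ and $r_2$.

## 4 Applications to optimization problems

Let $\phi:G\to\mathbb R$ be a $C^2$-function. Define $f:G\to\mathcal G$ by

$$\langle f(x),u\rangle=\frac d{dt}\Big|_{t=0}\phi(x\exp tu).$$

The zeros of $f$ are the critical points of $\phi$, and

$$\frac{d^2}{dt^2}\phi(x\exp tv)=\langle df_{x\exp tv}v,v\rangle. \tag{4.1}$$

The operator $H_x\phi$ of [16] is the adjoint of $df_x$, so the hypotheses below may be stated with either one. The criterion in [16, Section 4] concerns local minimizers. Lemmas 2.2 and 2.4 identify the minimizer over a whole ball.

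**Theorem 4.1.** *Let $\mu,L>0$. Suppose that $\langle df_{x_0}v,v\rangle\ge\mu\|v\|^2$ for all $v\in\mathcal G$, that $\|f(x_0)\|\le\mu/(2L)$, and that*

$$\|df_x-df_{x_0}\|\le\mu L\,\varrho(x_0,x)\qquad\text{for each }x\in C_{1/L}(x_0).$$

*Then $\phi$ has exactly one critical point $x^*$ in $\overline C_{1/L}(x_0)$, and $\phi(y)>\phi(x^*)$ for every other $y$ in this ball. If $f$ also satisfies the $L$-Lipschitz condition on $C_{r_1}(x_0)$, then (1.2) converges to $x^*$.*

*Proof.* After a left translation, $x_0=e$. Since $\|df_e^{-1}\|\le1/\mu$, the center condition holds with $\omega(t)=Lt$, and $L\beta\le\frac12$. Theorem 3.2 gives a critical point $x^*\in\overline N_{1/L}(e)$, which is the only one in $\overline C_{1/L}(e)$. Corollary 3.1 gives the assertion on convergence. Moreover, $\kappa\le2L$ and

$$\langle df_xv,v\rangle\ge\mu\big(1-L\varrho(e,x)\big)\|v\|^2\qquad\text{on }C_{1/L}(e). \tag{4.2}$$

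Let $y\in\overline N_{1/L}(e)$ with $y\ne x^*$. By Lemma 2.2, $y=x^*\exp v$, where $x^*\exp tv\in C_{1/L}(e)$ for $0<t<1$. By (4.1) and (4.2), $\phi$ is strictly convex along this curve. Its derivative vanishes at $t=0$, so $\phi(y)>\phi(x^*)$.

Now let $y\in\overline C_{1/L}(e)\setminus\overline N_{1/L}(e)$. Write $y=\exp p$ as in Lemma 2.4, so that $\|p\|>1/L$. By (4.2), the function $g(t)=\phi(\exp(tp/\|p\|))$ is strictly convex on $[0,\|p\|]$, and

$$g'(1/L)\ge-\|f(e)\|+\mu\int_0^{1/L}(1-Lt)\,dt\ge0.$$

Hence $\phi(y)>g(1/L)\ge\phi(x^*)$. □
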